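\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dv}{\mathit{div}}
\newcommand{\alg}[1]{\textnormal{\textsf{#1}}}

\title{Fair Max-Min Diversification with Any Number of Groups:\\
The Optimal Ratio up to One Item per Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair max-min diversification asks for $k$ far-apart items among $n$ points of a metric space, subject to lower and upper bounds on each of $C$ groups. Wang, Mathioudakis, Li, and Fabbri gave a $\frac{1-\varepsilon}{5}$-approximation whose running time is linear in $n$ and exponential in $k$. We show that the ratio $\frac12$, which is optimal even without groups, can be reached for every $C$ at the price of one item per group. Our first algorithm meets all bounds exactly and achieves diversity $\max\{\OPT^+/2,\OPT/3\}$, where $\OPT^+$ is the optimum with one more item in each group. Its running time is near-linear in $n$ and quasi-polynomial in $k$, and no algorithm that is subquadratic in $n$ can improve either constant. Our second algorithm runs in polynomial time for all $C$ and $k$. It returns exactly $k$ items of diversity at least $\OPT/2$ and misses each group bound by $O(\log(2C)\log k)$. The previous error at this ratio grew with the square root of the quota.
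\end{abstract}

\section{Introduction}

A summary of a dataset should avoid redundancy, and it should represent the populations that the data describe. \emph{Fair max-min diversification} (FMMD) models both requirements. The items lie in a metric space and are divided into $C$ groups. The task is to choose $k$ items, with a number in a prescribed range from each group, so that the closest two are as far apart as possible.

Without groups, a greedy algorithm achieves half of the optimum in $O(kn)$ time, and a better ratio is NP-hard to achieve~\cite{RRT}. With groups, an item chosen for one group can exclude every good choice for another. This paper studies how little slack in the group bounds suffices to recover the ratio $\frac12$ when $C$ is arbitrary, and what can be guaranteed without reading most of the distances.

\subsection{Related Work}

Moumoulidou \emph{et al.}~\cite{MMM} introduced FMMD with exact quotas. They obtained ratio $\frac1{3C-1}$ in polynomial time and $\frac15$ in time exponential in $k$. Addanki \emph{et al.}~\cite{AMMM} improved the former to $\frac1{C+1}$, and Adriaens and Tatti~\cite{AT} gained a further factor of order $\sqrt{\log C}$ for small quotas. Our starting point is the theorem of Wang \emph{et al.}~\cite{WMLF}, which allows lower and upper bounds and gives ratio $\frac{1-\varepsilon}{5}$ in time $O(Ckn+C^k\log\frac1\varepsilon)$.

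Three papers from 2026 give further constant ratios. Mahabadi \emph{et al.}~\cite{MNS} obtain $\frac16$ in time $2^{O(C2^C)}n^{O(1)}$ for exact quotas, and also treat overlapping groups. Mestre \emph{et al.}~\cite{MTW} obtain $\frac14$ in time $2^{O(k)}n^{O(1)}$. Ansari \emph{et al.}~\cite{AABMZ} obtain $\frac14$ in polynomial time for constant $C$, and $\frac12$ for $C=2$.

For arbitrary $C$, the ratio $\frac12$ has been reached under relaxed constraints. Addanki \emph{et al.}~\cite{AMMM} round a linear program so that the quotas hold in expectation. The result closest to ours is the greedy rounding of Mestre \emph{et al.}~\cite{MTW}, which falls short of a quota $k_c$ by at most $2\sqrt{k_c\ln(2C)}$.

Our first algorithm builds on the alternating trees of Haxell~\cite{Hax}, which were applied to FMMD in~\cite{MTW}. Bounding the depth of such a search by geometric growth is an idea from~\cite{PS,Ann,GH}, where the growth comes from a constant multiplicative slack. Our slack is additive, and the growth comes instead from optimal items that are blocked twice. We also use the reweighting method of Clarkson~\cite{Cla} and the rounding method of Beck and Fiala~\cite{BF}.

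\subsection{Our Results}

Let $\OPT$ be the optimal diversity, and let $\OPT^+$ be the optimum when every group must supply one more item. Our first algorithm, \alg{FMMD-A}, returns a set that satisfies every constraint and has diversity at least
\[
\tau=\max\{\OPT^+/2,\ \OPT/3\}.
\]
For $C\le k$, its expected running time is
\[
O(k^2n\log n)+k^{O(\min\{C,\log k\})}\log^{O(1)}n
\]
(Theorem~\ref{thm:A}). It therefore achieves $\OPT/2$ if each group may fall short by one item (Corollary~\ref{cor:one}). Compared with~\cite{WMLF}, the ratio is better even against $\OPT$, and the exponential term becomes quasi-polynomial. The term involving $n$ grows by a factor $O((k/C)\log n)$. The guarantee is tight for scalable algorithms, because exceeding $\tau$ requires $\Omega(n^2)$ distance evaluations (Theorem~\ref{thm:lb}). In particular, the slack of one item cannot be removed at this running time.

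Our second algorithm, \alg{FMMD-R}, takes expected polynomial time for all $C$ and $k$. It returns exactly $k$ items of diversity at least $\OPT/2$, and it misses each group bound by $O(\log(2C)\log k)$ (Theorem~\ref{thm:R}). This replaces the square-root error of~\cite{MTW} by a polylogarithmic one.

Both guarantees of $\frac12$ use additive slack. We do not obtain $\OPT/2$ with no slack at all.

\section{Preliminaries}

\paragraph{Fair Max-Min Diversification.}
Let $(V,d)$ be a metric space of $n$ items, partitioned into groups $V_1,\dots,V_C$, and let $g(v)$ be the group of $v$. A distance evaluation takes unit time. For $X\subseteq V$ and $I\subseteq[C]$, write $X_c=X\cap V_c$ and $X_I=\bigcup_{c\in I}X_c$. The diversity $\dv(X)$ is the least distance between distinct items of $X$, and is infinite if $|X|\le1$. Given integers $k\ge2$ and $0\le l_c\le h_c$, define
\begin{align*}
\F&=\{S\subseteq V: |S|=k,\ l_c\le|S_c|\le h_c\text{ for all }c\},\\
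\F^+&=\{S\subseteq V: |S|=k+C,\ l_c+1\le|S_c|\le h_c+1\text{ for all }c\}.
\end{align*}
We assume $\F\neq\emptyset$. The largest diversities in $\F$ and $\F^+$ are $\OPT$ and $\OPT^+$, with $\OPT^+=0$ if $\F^+=\emptyset$.

\paragraph{Thresholds.}
For a threshold $\lambda\ge0$, let $N[v]=\{u\in V:d(u,v)\le\lambda\}$ and $N[X]=\bigcup_{v\in X}N[v]$. A set $S$ is \emph{independent} if $\dv(S)>\lambda$. The \emph{blockers} of an item $v$ with respect to $S$ are the members of $S\cap N[v]$.

\paragraph{Hardness of FMMD.}
The case $C=1$ shows that a ratio above $\frac12$ is NP-hard for outputs of size $k$, however much the group bounds are relaxed~\cite{RRT}. For scalable algorithms there is also an unconditional limit. It adapts the hidden-pair argument for the diameter problem~\cite{Ind}.

\begin{theorem}\label{thm:lb}
There is a family of instances with $k=C=2$ and $\OPT/3=\OPT^+/2=\tau$ on which any randomized algorithm needs $\Omega(n^2)$ distance evaluations to find, with probability at least $\frac12$, a set $S\in\F$ with $\dv(S)>\tau$.
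\end{theorem}
\begin{proof}
Take two groups of $m=n/2$ items, with $l_c=h_c=1$. Distances are $2$ within a group and $1$ across groups, with four exceptions. For random distinct $a,a'\in V_1$ and $b,b'\in V_2$, put $d(a,b)=3$ and $d(a,b')=d(a',b)=d(a',b')=2$. Every triangle has one side of length $2$ and two sides in $[1,3]$, so $d$ is a metric. We have $\OPT=3$ and $\OPT^+=2$.

Fix the random bits of an algorithm that makes at most $q$ evaluations, and run it on the metric without exceptions. The probability that it evaluates or outputs an exceptional pair is at most $4(q+1)/m^2$. Otherwise it behaves identically on $d$, and any feasible output has diversity $1$.
\end{proof}

\section{Algorithms}

Section~\ref{sec:search} develops a deterministic augmentation procedure. Section~\ref{sec:scale} applies it to small samples and obtains \alg{FMMD-A}. Section~\ref{sec:lp} presents \alg{FMMD-R}.

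\subsection{An Augmentation Procedure of Logarithmic Depth}\label{sec:search}

Fix a threshold $\lambda$. An independent set $S$ with $|S|<k$ is a \emph{partial solution} in either of the following cases, each of which defines a set $\mathcal O$ of \emph{open} groups.
\begin{enumerate}
\item[(a)] $|S_c|\le l_c$ for all $c$, and some inequality is strict. Then $\mathcal O=\{c:|S_c|<l_c\}$.
\item[(b)] $l_c\le|S_c|\le h_c$ for all $c$. Then $\mathcal O=\{c:|S_c|<h_c\}$.
\end{enumerate}
The empty set is a partial solution. Adding an item that has no blocker and belongs to an open group gives a partial solution or a member of $\F$.

\begin{lemma}\label{lem:surplus}
Let $S$ be a partial solution and $J\supseteq\mathcal O$. Then $|U_J|\ge|S_J|+1$ for every $U\in\F$, and $|U_J|\ge|S_J|+|J|+1$ for every $U\in\F^+$.
\end{lemma}
\begin{proof}
Let $U\in\F$. In case (a), $|S_c|\le|U_c|$ for all $c$, strictly for the open groups. In case (b), $|S_c|=h_c\ge|U_c|$ for all $c\notin J$, while $|S|<|U|$. This proves the first claim. The second follows by deleting one item from each group of $U\in\F^+$.
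\end{proof}

A set of groups $J\supseteq\mathcal O$ is \emph{pinned} if each $c\in J\setminus\mathcal O$ has been assigned an item $\pi(c)$, its \emph{pin}, that has a blocker in $S_c$. Several groups may share a pin. Define
\[
P(J)=\{\pi(c):c\in J\setminus\mathcal O\},\qquad
W(J)=V_J\setminus N[S_J\cup P(J)].
\]
A pin is an item that we hope to insert later. An unblocked item of $W(J)$ in group $c\notin\mathcal O$ can replace a blocker of $\pi(c)$ without blocking any pin. Note that all blockers of an item of $W(J)$ belong to groups outside $J$.

Let $H=\lceil\log_2(2k)\rceil$. An \emph{obstruction} consists of a threshold $\lambda$, a partial solution $S$, and a chain of pinned sets $J_0\subseteq\dots\subseteq J_H$ with a common assignment $\pi$. An item $v$ \emph{violates} the obstruction if, for some $j<H$, it lies in $W(J_j)$ and has at most one blocker in $S_{J_{j+1}}$.

Fix a set $U$ that attains $\tau$. That is, either $U\in\F^+$ and $\dv(U)=2\tau$, or $U\in\F$ and $\dv(U)=3\tau$.

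\begin{lemma}\label{lem:double}
Every obstruction with $\lambda<\tau$ is violated by some item of $U$.
\end{lemma}
\begin{proof}
With each set $J$ of the chain we associate an indexed family of \emph{bundles} whose union is $S_J\cup P(J)$.

\underline{Case 1} ($U\in\F^+$): There is a bundle $\{u\}$ for each $u\in S_J$ and a bundle $\{\pi(c)\}$ for each $c\in J\setminus\mathcal O$. For each bundle $B$, the set $N[B]$ has diameter at most $2\lambda<\dv(U)$.

\underline{Case 2} ($U\in\F$): There is one bundle for each $u\in S_J$, containing $u$. For each $c\in J\setminus\mathcal O$, we add $\pi(c)$ to the bundle of one of its blockers in $S_c$, chosen once for the whole chain. Each bundle $B$ is a single item or a pair at distance at most $\lambda$. Thus $N[B]$ has diameter at most $3\lambda<\dv(U)$.

In both cases $|N[B]\cap U|\le1$ for every bundle, each member of $S_J$ has its own bundle, and the families grow along the chain. Let $\beta_j$ be the number of bundles of $J_j$. Lemma~\ref{lem:surplus} gives $|U_{J_j}|\ge\beta_j+1$. Every group with a pin meets $S$, so $\beta_j\le2|S|\le2k-2$. Define
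\[
s_j=\beta_j-\bigl|U\cap N[S_{J_j}\cup P(J_j)]\bigr|\ge0.
\]
Then $|U\cap W(J_j)|\ge|U_{J_j}|-(\beta_j-s_j)\ge s_j+1$.

Suppose that $U$ contains no violator. For $j<H$, each item of $U\cap W(J_j)$ then has two blockers in $S_{J_{j+1}}\setminus S_{J_j}$. It therefore lies in $N[B]$ for two of the $\beta_{j+1}-\beta_j$ new bundles. Hence the neighborhoods of the new bundles contain at most $\beta_{j+1}-\beta_j-(s_j+1)$ distinct items of $U$, and $s_{j+1}\ge2s_j+1$. This gives $s_H\ge2^H-1\ge2k-1>\beta_H$, a contradiction.
\end{proof}

\paragraph{Algorithm Description.}
Algorithm~\ref{alg:search} works within a subset $R\subseteq V$. It receives a pinned set $I$ and rearranges the other groups until some item of $W(I)$ is unblocked. Items with one blocker are handled without recursion, as in an augmenting path for bipartite matching. A recursive call is made only when every candidate has two blockers in the groups passed to that call. The recursion stack thus forms the chain of an obstruction. An abort ends all active calls.

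\begin{algorithm}[t]
\caption{$\alg{Search}(I,j)$}\label{alg:search}
\small
\begin{algorithmic}[1]
\REQUIRE A pinned set $I$ and a depth $j<H$. The set $R$, the threshold $\lambda$, the partial solution $S\subseteq R$, and the assignment $\pi$ are global.
\STATE $J\gets I$
\LOOP\label{ln:outer}
  \STATE $L\gets\emptyset$
  \WHILE{every item of $W(J)\cap R$ has at least two blockers}\label{ln:middle}
    \WHILE{some $v\in W(J)\cap R$ has at most one blocker in $S_{J\cup L}$}\label{ln:inner}
      \STATE For each group $c\notin J\cup L$ containing a blocker of $v$, set $\pi(c)\gets v$ and add $c$ to $L$\label{ln:select}
    \ENDWHILE
    \STATE If $j=H-1$ or $L=\emptyset$, \textbf{abort}
    \STATE $w\gets\alg{Search}(J\cup L,j+1)$ and $c\gets g(w)$
    \IF{$c\in L$}
      \STATE Replace one blocker of $\pi(c)$ in $S_c$ by $w$\label{ln:swap}
      \STATE If $\pi(c)$ has no blocker left in $S_c$, remove $c$ from $L$\label{ln:drop}
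    \ENDIF
  \ENDWHILE
  \STATE Choose $v\in W(J)\cap R$ with at most one blocker
  \IF{$v$ has a blocker $u$}
    \STATE Set $\pi(g(u))\gets v$ and add $g(u)$ to $J$\label{ln:unit}
  \ELSE
    \WHILE{$g(v)\notin I$}\label{ln:cascade}
      \STATE Let $v'=\pi(g(v))$, replace the blocker of $v'$ by $v$ in $S$, and set $v\gets v'$
    \ENDWHILE
    \STATE \textbf{return} $v$
  \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Analysis.}

\begin{lemma}\label{lem:search}
A call $\alg{Search}(I,j)$ has the following properties.
\begin{enumerate}
\item[(i)] It keeps $S$ independent, preserves every $|S_c|$, and changes neither $S_I$ nor the pins of $I$. Every item that it inserts lies in $R\setminus N[P(I)]$.
\item[(ii)] If it returns an item, that item lies in $W(I)\cap R$ and has no blocker.
\item[(iii)] It makes at most $k^3$ direct recursive calls, and it returns or aborts.
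\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $j$. Since the group sizes are preserved, $\mathcal O$ never changes.

\emph{The loop in Line~\ref{ln:middle}.}
By induction, a recursive call leaves $S_{J\cup L}$ and the pins of $J\cup L$ unchanged, and the returned item $w\in W(J\cup L)$ is unblocked. Hence Line~\ref{ln:swap} preserves independence and the group sizes, and Line~\ref{ln:drop} keeps $J\cup L$ pinned. No item gains a blocker while it is a pin of $J\cup L$. The sets $S_J$ and $W(J)$ stay fixed throughout the loop. If $g(w)\in J$, then $w$ is an unblocked item of $W(J)$ and the loop ends.

Call an execution of Line~\ref{ln:select} a \emph{selection}. It \emph{owns} the groups that it adds, until they leave $L$. The selected item $v$ has at least two blockers, and all but at most one of them lie in the owned groups. In particular, at least one group is added. While the selection owns a group, $v$ gains no blocker, and a group leaves $L$ only when $v$ has no blocker in it. So if the selection loses its last group, then $v$ has at most one blocker and the loop ends.

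Until then, the selections own disjoint nonempty sets of groups, all of which meet $S$. There are therefore fewer than $k$ selections. Each execution of Line~\ref{ln:swap} removes a blocker of the item whose selection owns $c$. This happens fewer than $k$ times per selection, so the loop has at most $k^2$ iterations.

\emph{The loop in Line~\ref{ln:outer}.}
Every iteration but the last adds to $J$ a new group that meets $S$. There are thus at most $k$ iterations and $k^3$ recursive calls. Let $c_1,\dots,c_t$ be the groups added in Line~\ref{ln:unit}, in order, and put $v_i=\pi(c_i)$ and $I_i=I\cup\{c_1,\dots,c_i\}$. We have $v_i\in V_{I_{i-1}}\setminus N[P(I_{i-1})]$. When Line~\ref{ln:cascade} is reached, each $v_i$ still has exactly one blocker, and it lies in $S_{c_i}$.

\emph{The loop in Line~\ref{ln:cascade}.}
It maintains the following invariant for a decreasing index $i$, initially $t$. The item $v$ is unblocked and lies in $V_{I_i}\setminus N[P(I_i)]$, and the blockers of $v_1,\dots,v_i$ are unchanged. Suppose $g(v)=c_m$ with $m\le i$. Replacing the blocker of $v_m$ by $v$ preserves independence and the group sizes, and it unblocks $v_m$. The earlier pins are unaffected, since their blockers lie in other groups and $v\notin N[P(I_i)]$. So the invariant holds for $v_m$ with index $m-1$. The loop ends with an unblocked item of $V_I\setminus N[P(I)]$, which proves (i)--(iii).
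\end{proof}

Let $\alg{Decide}(R,\lambda)$ start from $S=\emptyset$ and repeatedly add the item returned by $\alg{Search}(\mathcal O,0)$, until $S\in\F$ or an abort occurs. Write $Q=k^{O(\min\{C,\log k\})}$.

\begin{lemma}\label{lem:decide}
In time $Q\cdot(|R|+C)$, the procedure $\alg{Decide}(R,\lambda)$ finds either a set $S\in\F$ with $S\subseteq R$ and $\dv(S)>\lambda$, or an obstruction with threshold $\lambda$ that has no violator in $R$.
\end{lemma}
\begin{proof}
Each recursive call receives strictly more groups than its parent, so the recursion has at most $\min\{C,H\}$ levels. Apart from its recursive calls, a call takes time $k^{O(1)}(|R|+C)$. Lemma~\ref{lem:search}(iii) gives the time bound.

Suppose that an abort occurs at depth $j$. For $i\le j$, let $J_i$ and $L_i$ be the current values of $J$ and $L$ at depth $i$. Put $J_{j+1}=\dots=J_H=J_j\cup L_j$. These sets are pinned, and $J_i\cup L_i\subseteq J_{i+1}$. When the loop in Line~\ref{ln:inner} last ended at depth $i\le j$, every item of $W(J_i)\cap R$ had two blockers in $S_{J_i\cup L_i}$. Neither set has changed since, by Lemma~\ref{lem:search}(i). If $j<H-1$, then $L_j=\emptyset$, so $W(J_j)\cap R=\emptyset$ and the remaining indices give no violator in $R$ either.
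\end{proof}

Finally, let $\alg{Solve}(R)$ sort the distances within $R$, including $0$. If \alg{Decide} aborts at $\lambda=0$, then \alg{Solve} returns only that obstruction. Otherwise, note that \alg{Decide} aborts at the largest distance, because $k\ge2$. Binary search then finds consecutive distances $\lambda'<\lambda$ with a success at $\lambda'$ and an abort at $\lambda$. This needs no monotonicity. The procedure returns the set found at $\lambda'$, whose diversity is at least $\lambda$, together with the obstruction found at $\lambda$.

By Lemma~\ref{lem:double}, $\alg{Solve}(V)$ already achieves diversity $\tau$ deterministically. However, it reads all distances.

\subsection{A Scalable Approximation Algorithm}\label{sec:scale}

An obstruction involves fewer than $2k$ items, however long the search for it took. This allows us to run the search on samples and to use the full dataset only for checking obstructions, following Clarkson~\cite{Cla}.

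\paragraph{Algorithm Description.}
Let $K=k+C$. \alg{FMMD-A} gives every item weight $\omega(v)=1$ and repeats the following round until $t=\lceil2K\log_2n\rceil$ rounds have been accepted.
\begin{enumerate}
\item Form $R$ from $r=\lceil4K(5k\ln n+1)\rceil$ independent samples, drawn in proportion to $\omega$.
\item Run $\alg{Solve}(R)$, and compute the set $X\subseteq V$ of violators of its obstruction.
\item If $\omega(X)\le\omega(V)/(4K)$, accept the round and double the weights in $X$.
\end{enumerate}
The output is the most diverse feasible set found in any round.

\paragraph{Theoretical Analysis.}

\begin{theorem}\label{thm:A}
\alg{FMMD-A} always returns a set $S\in\F$ with $\dv(S)\ge\max\{\OPT^+/2,\OPT/3\}$. Its expected running time is
\[
O(kKn\log n)+k^{O(\min\{C,\log k\})}(K\log n)^{O(1)}.
\]
\end{theorem}
\begin{proof}
Suppose that no round finds a set of diversity at least $\tau$. Since $\tau>0$, every obstruction then has threshold below $\tau$. By Lemma~\ref{lem:double}, each accepted round doubles the weight of an item of $U$. As $|U|\le K$, at the end we have
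\[
2^{t/K}\le\omega(V)\le n\Bigl(1+\frac1{4K}\Bigr)^t<n\,2^{t/(2K)}.
\]
This contradicts the choice of $t$.

Next we bound the number of rounds. An obstruction returned by \alg{Solve} is determined by its threshold, the set $S$, and two values for each group meeting $S$. These are its pin and the first index at which it enters the chain, if it does. There are thus at most $n^2n^k(n(H+2))^k\le n^{5k}$ possible obstructions. If the violators of one of them have weight above $\omega(V)/(4K)$, then $R$ misses them all with probability at most $e^{-r/(4K)}$. By Lemma~\ref{lem:decide} and a union bound, each round is accepted with probability at least $1-1/e$. The expected number of rounds is $O(K\log n)$.

An item $v$ is a violator if and only if it satisfies the definition at the first index $j<H$ with $g(v)\in J_j$. Testing this takes $O(k)$ time. A round therefore costs $O(kn)+Q\cdot(K\log n)^{O(1)}$.
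\end{proof}

\begin{corollary}\label{cor:one}
Suppose that $l_c\ge1$ for all $c$, as in~\cite{WMLF}. Within the time of Theorem~\ref{thm:A}, one can find a set of diversity at least $\OPT/2$ that becomes a member of $\F$ when one item is added to each group.
\end{corollary}
\begin{proof}
Apply the theorem with bounds $l_c-1$ and $h_c-1$ and size $k-C$. The family $\F^+$ of this instance is $\F$. If $k-C\le1$, the claim is trivial.
\end{proof}

\subsection{A Polynomial-Time LP-Based Algorithm}\label{sec:lp}

For $x\in\mathbb R^V_{\ge0}$, write $x(Y)=\sum_{v\in Y}x_v$. Call $x$ a \emph{packing} if $x(N[v])\le1$ for all $v$. We use the linear program of Addanki \emph{et al.}~\cite{AMMM}, with two-sided bounds:
\begin{equation}\label{eq:lp}
x\text{ is a packing},\qquad x(V)=k,\qquad l_c\le x(V_c)\le h_c\quad(c\in[C]).
\end{equation}
If $\lambda<\OPT/2$, the indicator vector of an optimal solution is feasible.

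The greedy rounding of~\cite{MTW} draws an item $v$ in proportion to $x$, sets $x$ to zero on $N[v]$, and repeats until $x=0$. The drawn items form an independent set $T$. The next lemma is a case of~\cite[Lemma~4]{MTW}, and we recall its proof.

\begin{lemma}\label{lem:greedy}
For every packing $x$ and every $Y\subseteq V$, we have $\mathbb E[2^{-|T\cap Y|}]\le(3/2)^{-x(Y)}$.
\end{lemma}
\begin{proof}
We use induction on the size of the support of $x$. The case $x=0$ is trivial. Put $y_v=x(Y\cap N[v])\in[0,1]$. Conditioning on the first draw bounds the expectation by
\[
(3/2)^{-x(Y)}\sum_v\frac{x_v}{x(V)}\,2^{-[v\in Y]}(3/2)^{y_v}.
\]
By convexity, $2^{-[v\in Y]}(3/2)^{y_v}\le1-\frac12[v\in Y]+\frac12y_v$. By symmetry, $\sum_vx_vy_v=\sum_{u\in Y}x_u\,x(N[u])\le x(Y)$. So the displayed sum is at most $1$.
\end{proof}

Keeping all of $T$ incurs its random fluctuations. We instead use $T$ as a pool and choose a balanced subset of it. The next lemma shows that the resulting error does not depend on the size of the pool.

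\begin{lemma}\label{lem:batch}
Let $x$ be a rational packing, let $\phi_v\in\mathbb Q^D$ satisfy $\|\phi_v\|_1\le1$ for all $v$, and put $\kappa=\lceil\log_2D\rceil+4$. In expected polynomial time one can find an independent set $A$ in the support of $x$ such that
\[
\Bigl\|\sum_{v\in A}\phi_v-\frac1{12}\sum_vx_v\phi_v\Bigr\|_\infty\le2\kappa+2.
\]
\end{lemma}
\begin{proof}
\emph{Sampling.}
For $z\in\mathbb Z^D$, define
\[
Y(z)=\{v:z\cdot\phi_v\ge2\},\qquad \gamma(z)=2+\kappa\sum_i\sqrt{|z_i|}.
\]
We have $\sum_{m\ge1}2^{-\kappa\sqrt m}\le\frac1D\sum_{i\ge1}(2i+1)16^{-i}<\frac1{4D}$. Hence $\sum_z2^{-\gamma(z)}\le\frac14(1+\frac1{2D})^D<\frac12$. Lemma~\ref{lem:greedy} gives $\mathbb E[2^{x(Y)/2-|T\cap Y|}]\le1$. By Markov's inequality and a union bound, with probability at least $\frac12$,
\begin{equation}\label{eq:hit}
|T\cap Y(z)|\ge\tfrac12x(Y(z))-\gamma(z)\qquad\text{for all }z\in\mathbb Z^D.
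\end{equation}

\emph{A fractional subset.}
Assume \eqref{eq:hit}. We use a chaining argument. Fix $p\in\mathbb R^D$ with $\|p\|_1\le1$, and put $t_v=\max\{p\cdot\phi_v,0\}\le1$. For $j\ge1$, obtain $z^j$ by rounding each coordinate of $2^jp$ toward zero. Then $|z^j\cdot\phi_v-2^jp\cdot\phi_v|\le1$. So $2^jt_v\ge3$ implies $v\in Y(z^j)$, which in turn implies $2^jt_v\ge1$. Summing geometric series gives
\[
\frac{t_v}3\le\sum_{j\ge1}2^{-j}[v\in Y(z^j)]\le2t_v.
\]
Moreover, for every coordinate $i$,
\[
\sum_{j\ge1}2^{-j}\sqrt{|z^j_i|}\le\sum_{j:\,2^{-j}\le|p_i|}\sqrt{2^{-j}|p_i|}\le4|p_i|,
\]
so $\sum_j2^{-j}\gamma(z^j)\le2+4\kappa$. Multiply \eqref{eq:hit} for $z^j$ by $2^{-j}$ and sum over $j$. With $\mu=\frac1{12}\sum_vx_v\phi_v$, we obtain
\[
\sum_{v\in T}t_v\ge\frac1{12}\sum_vx_vt_v-(2\kappa+1)\ge p\cdot\mu-(2\kappa+1).
\]
The left side is the maximum of $p\cdot q$ over the convex set $Z=\{\sum_{v\in T}y_v\phi_v:y\in[0,1]^T\}$. Since $p$ was arbitrary, the duality of $\ell_1$ and $\ell_\infty$ shows that $Z$ has a point within $\ell_\infty$-distance $2\kappa+1$ of $\mu$. We look for its coefficients $y$ by linear programming, and resample $T$ if there are none. The expected number of trials is at most two.

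\emph{Rounding.}
Following~\cite{BF}, call a coordinate $i$ active if the sum of $|\phi_v(i)|$ over the fractional variables $y_v$ exceeds $1$. While fractional variables remain, they outnumber the active coordinates. We can therefore move them, keeping each active coordinate of $\sum_vy_v\phi_v$ fixed, until another one reaches $0$ or $1$. A coordinate changes by at most $1$ in total after it becomes inactive. The final vector $y$ is the indicator of the required set $A$.
\end{proof}

\paragraph{Algorithm Description.}
\alg{FMMD-R} finds the largest $\lambda$ among the distances in $V$, including $0$, for which \eqref{eq:lp} is feasible. Let $x^0$ be a solution. The algorithm obtains $x$ by rounding $x^0$ down to multiples of $\frac1{2n}$, sets $S=\emptyset$, and performs $t=\lceil12\ln k\rceil$ phases. In a phase, let $m_c=x(V_c)$ and define $a_v\in\mathbb R^C_{\ge0}$ by
\[
a_v(c)=x(N[v]\cap V_c)+[v\in V_c]\bigl(1-x(N[v])\bigr).
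\]
This is the weight that group $c$ is charged when $v$ is chosen. The phase has three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:batch} to $\phi_v=\frac12(e_{g(v)},a_v)\in\mathbb R^{2C}$, where $e_c$ is a unit vector, to obtain $A$.
\item Add $A$ to $S$, and set $x$ to zero on $N[A]$.
\item Let $\alpha_c=\sum_{v\in A}a_v(c)$. Lower $x$ further, in steps of $\frac1{2n}$, until each group has weight $m'_c=\max\{m_c-\alpha_c,0\}$.
\end{enumerate}
Step 3 is possible because Step 2 removes weight at most $\alpha_c$ from $V_c$.

The algorithm then corrects the size. While $|S|>k$, it deletes an item from a group with $|S_c|>x^0(V_c)$. While $|S|<k$, it sweeps through the groups. From each group that still has positive weight, it adds one item $v$ with $x_v>0$ and sets $x$ to zero on $N[v]$. It stops as soon as $|S|=k$.

\paragraph{Theoretical Analysis.}

\begin{theorem}\label{thm:R}
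\alg{FMMD-R} runs in expected polynomial time. It always returns a set $S$ with $|S|=k$, $\dv(S)\ge\OPT/2$, and $l_c-b\le|S_c|\le h_c+b$ for all $c$, where $b=O(\log(2C)\log k)$.
\end{theorem}
\begin{proof}
The vector $x$ remains a packing and vanishes on $N[S]$, so $S$ remains independent. Since $k\ge2$, \eqref{eq:lp} is infeasible at the largest distance, so there is a next distance after $\lambda$. The program is infeasible there, so that distance is at least $\OPT/2$. Hence $\dv(S)\ge\OPT/2$.

Consider a phase. We have $\sum_ca_v(c)=1$, and by symmetry
\[
\sum_vx_va_v(c)=\sum_{u\in V_c}x_u\,x(N[u])+\sum_{v\in V_c}x_v\bigl(1-x(N[v])\bigr)=m_c.
\]
Put $\eta=4\kappa+4=O(\log(2C))$. Lemma~\ref{lem:batch} shows that both $|A_c|$ and $\alpha_c$ are within $\eta$ of $m_c/12$. Thus $|m'_c-\frac{11}{12}m_c|\le\eta$, and $|S_c|+x(V_c)$ changes by at most $2\eta$. After the $t$ phases, every group has weight at most $(\frac{11}{12})^tk+12\eta\le B$, where $B=12\eta+1$. Consequently
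\[
\bigl||S_c|-x^0(V_c)\bigr|\le\tfrac12+2\eta t+B=O(\eta\log k).
\]

If $|S|>k$, a group with $|S_c|>x^0(V_c)$ exists because $x^0(V)=k$. A deletion leaves $|S_c|>x^0(V_c)-1$, so the bound persists.

Suppose instead that $|S|<k$. We claim that $|S|+x(V)>k-1$ at all times between steps of the sweeps. The initial rounding loses weight at most $\frac12$. A phase loses at most $\sum_c\alpha_c=|A|$, and an addition during a sweep loses at most $1$. This proves the claim.

Suppose that a sweep adds $\rho$ items and leaves $r=k-|S|>0$ items missing. Only the $\rho$ groups that supplied an item can still have positive weight. So $r<x(V)+1\le B\rho+1$, and $r\le B\rho$ by integrality. The number of missing items has therefore fallen from $r+\rho$ to at most $\frac B{B+1}(r+\rho)$. There are at most $(B+1)\ln k+1$ sweeps, and each adds at most one item per group.

In either case $\bigl||S_c|-x^0(V_c)\bigr|=O(\eta\log k)$, and $l_c\le x^0(V_c)\le h_c$. All weights are multiples of $\frac1{2n}$, so every phase takes expected polynomial time.
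\end{proof}

When the ranges are wide, the error can be absorbed into them. Suppose the instance with bounds $l_c+b$ and $h_c-b$ is feasible. Running \alg{FMMD-R} on it gives a member of $\F$ whose diversity is at least half the optimum of the tightened instance.

\section{Conclusion}

One item of slack per group suffices to recover the ratio $\frac12$ for any number of groups, in time near-linear in $n$ and quasi-polynomial in $k$. The resulting guarantee is the best possible for algorithms that are subquadratic in $n$. With polylogarithmic slack, the ratio $\frac12$ is achievable in polynomial time. These results are theoretical, and we have not evaluated the algorithms experimentally.

We leave two questions unanswered. Can a slack of one item be achieved in polynomial time for all $C$ and $k$? And can an efficient algorithm that reads all distances reach $\OPT/2$ with no slack when $C$ is part of the input?

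\begin{thebibliography}{99}\small
\bibitem{AMMM} R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou. Improved approximation and scalability for fair max-min diversification. In \emph{ICDT}, 2022.
\bibitem{AT} F.~Adriaens and N.~Tatti. Fair diversity maximization with few representatives. In \emph{KDD}, 2025.
\bibitem{Ann} C.~Annamalai. Finding perfect matchings in bipartite hypergraphs. \emph{Combinatorica}, 38, 2018.
\bibitem{AABMZ} M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh. Fair diversity maximization via local search. arXiv:2610.04404, 2026.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.
\bibitem{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
\bibitem{GH} A.~Graf and P.~Haxell. Finding independent transversals efficiently. \emph{Combin. Probab. Comput.}, 29, 2020.
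\bibitem{Hax} P.~E. Haxell. A condition for matchability in hypergraphs. \emph{Graphs Combin.}, 11, 1995.
\bibitem{Ind} P.~Indyk. Sublinear time algorithms for metric space problems. In \emph{STOC}, 1999.
\bibitem{MNS} S.~Mahabadi, S.~Narayanan, and V.~Sivashankar. Local search for fair max-min diversification. arXiv:2609.36513, 2026.
\bibitem{MTW} J.~Mestre, L.~K. Trinh, and A.~Wirth. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.
\bibitem{MMM} Z.~Moumoulidou, A.~McGregor, and A.~Meliou. Diverse data selection under fairness constraints. In \emph{ICDT}, 2021.
\bibitem{PS} L.~Pol\'a\v{c}ek and O.~Svensson. Quasi-polynomial local search for restricted max-min fair allocation. In \emph{ICALP}, 2012.
\bibitem{RRT} S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi. Heuristic and special case algorithms for dispersion problems. \emph{Oper. Res.}, 42, 1994.
\bibitem{WMLF} Y.~Wang, M.~Mathioudakis, J.~Li, and F.~Fabbri. Max-min diversification with fairness constraints: Exact and approximation algorithms. In \emph{SDM}, 2023. arXiv:2301.02053.
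\end{thebibliography}

\end{document}
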